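\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\mla}{\mathrm{MLA}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\reg}{\mathrm{Reg}_T}
\newcommand{\ray}[2]{\langle #1\rangle_{#2}}

\title{Multi-Armed Bandits With Surrogate Rewards:\\ Optimal Regret for Every Offline Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
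\maketitle

\begin{abstract}
Biased machine learning predictions can lower the regret of a multi-armed bandit (MAB) algorithm if they are correlated with the rewards and an offline sample of them is available. For jointly Gaussian rewards and predictions, Ji, Pan, Zhu and Lei obtained the optimal leading constant, with an $O((\log T)^{5/6})$ remainder, assuming $\Omega((\log T)^{4/3})$ offline predictions per arm. We determine the optimal regret for every offline sample size $N$. We propose the Profile Likelihood Upper Confidence Bound (PL-UCB) algorithm, which knows neither the horizon nor any model parameter. Its regret exceeds an explicit benchmark by at most a constant independent of $T$ and $N$, and a lower bound matches the benchmark up to $O(\log\log T)$. It follows that the full gain from a correlated surrogate is attainable if and only if $N/\log T\to\infty$, and that a finite offline sample costs $(\log T)^2/(\log T+N)$ in order. We also find that some instances have one critical value of $N/\log T$ at which a second-order term of size $\sqrt{\log T}$ is unavoidable. Finally, we obtain the optimal leading constant for arbitrary bounded rewards and surrogates, without batching.
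\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses one of several actions and sees only the reward of the chosen action. Learning that an action is inferior requires trying it. The classical theory \cite{lai,burnetas} identifies how many such trials are needed in $T$ rounds, and upper confidence bound (UCB) algorithms attain this number to first order.

Side information can reduce the number of trials. Ji, Pan, Zhu and Lei \cite{ji} introduced a model in which each reward is accompanied by a prediction, called a \emph{surrogate reward}, and $N_k$ further surrogates of arm $k$ are available offline. The surrogate may have any bias. It helps because the offline sample locates its mean, so that its online fluctuations reveal part of the noise in the reward. For Gaussian pairs with correlation $\rho_k$, their MLA-UCB algorithm in effect replaces the reward variance $\sigma_k^2$ by $(1-\rho_k^2)\sigma_k^2$, provided $N_k=\Omega((\log T)^{4/3})$.

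As they point out, long histories rarely have the same distribution as the online population, so the usable offline sample may be small. Their theory leaves two questions about it open.
\begin{itemize}
\item (Moderate offline samples) When $N_k$ is of order $\log T$, it is comparable to the number of pulls of a suboptimal arm. Here their upper bound either does not apply or has a larger leading constant than their lower bound. What is the optimal constant?
\item (Large offline samples) When $N_k\gg\log T$, how much regret is still due to the finiteness of $N_k$? A remainder of order $(\log T)^{5/6}$ is too coarse to tell.
\end{itemize}
We answer both questions.

\subsection{Main contributions}

We first identify the number of pulls that a suboptimal arm requires. If its gap is $\Delta_k$ and $d_k=\Delta_k/\sigma_k$, this number is, to first order,
\begin{equation}\label{eq:intro}
n_k^\star=\max_{u\in\R}\ \frac{2\log T-N_k\log(1+u^2)}{\log\Bigl(1+d_k^2+\dfrac{(u-|\rho_k|d_k)^2}{1-\rho_k^2}\Bigr)} .
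\end{equation}
The choice $u=0$ gives the lower bound of \cite{ji}. Other choices correspond to alternatives that also move the surrogate mean, which a finite offline sample cannot fully exclude.

We then propose the Profile Likelihood UCB (PL-UCB) algorithm. Theorem~\ref{thm:upper} bounds its regret by $\sum_{k}\Delta_k(n_k^\star+F_k)+O(1)$, uniformly over all offline sample sizes including zero, where $F_k$ is an explicit Gaussian expectation of order at most $\sqrt{\log T}$. Relative to the main theorem of \cite{ji}, this removes the sample size condition, strictly lowers the leading constant, and reduces the remainder. Theorem~\ref{thm:lower} shows that the leading term is optimal among uniformly good policies. It also shows that the whole bound is optimal up to $O(\log\log T)$ among policies with locally uniform polylogarithmic regret.

We also classify the second-order term. It is bounded except when $N_k/\log T$ approaches a single critical value, which exists only for some instances. At that value it has exact order $\sqrt{\log T}$, or $(\log T)^{1/3}$ in a boundary case.

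Finally, Theorem~\ref{thm:bounded} gives the optimal leading constant when reward and surrogate have an arbitrary joint distribution on $[0,1]^2$, for every limiting value of $N_k/\log T$.

\subsection{Related works}

The closest work is \cite{ji}, whose results we recall in Section~\ref{sec:model}. We use its model and center our confidence bound at its estimator, which is a form of prediction-powered inference \cite{ppi}. We also borrow two devices from its proofs: a shifted Student tail bound, and rank-one perturbations of the covariance as alternatives. The case $N_k=0$ is the normal bandit with unknown variances, solved to first order by Cowan, Honda and Katehakis \cite{cowan}. Slightly reducing the degrees of freedom in the index is their idea.

Several papers treat the surrogate mean as known, for regret minimization \cite{verma21,verma26} or best-arm identification \cite{ma}. Gaussian process bandits with predictions or paired auxiliary observations are studied in \cite{chen,huang}. The latter gives a sufficient offline sample size for its guarantees. These papers do not identify the optimal instance-dependent regret for a finite offline sample. In another line of work the offline data are rewards, possibly from a shifted distribution, and the lower bounds account for their number \cite{agrawal,cheung,prevost}. We add offline and online information in the same way. In our problem, however, the offline data alone say nothing about the mean reward.

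Likelihood-based indices go back to \cite{lai,burnetas}, and our index for bounded rewards extends empirical KL-UCB \cite{cappe}. Garivier, M\'enard and Stoltz \cite{gms} proved lower bounds with $O(\log\log T)$ error for ordinary bandits, and our second policy class is a weakening of their uniform super-fast convergence. That a tie between closest alternatives produces a square-root term is known in sequential testing \cite{dragalin}. In our problem ties arise from a cubic equation with several roots, as in the Behrens--Fisher likelihood \cite{drton}.

\section{Preliminaries}

\subsection{Standard MAB setting}

There are $K\ge2$ arms with mean rewards $\mu_1,\dots,\mu_K$ and a unique optimal arm $k^\star$. Put $\mu^\star=\mu_{k^\star}$, $\Delta_k=\mu^\star-\mu_k$ and $\Delta_{\min}=\min_{k\ne k^\star}\Delta_k$. In round $t$ the policy pulls an arm $A_t$. Let $n_{k,t}$ count the pulls of arm $k$ before round $t$, and let $\tau_k=n_{k,T+1}$. The regret is $\reg=\sum_k\Delta_k\tau_k$. For Gaussian rewards with unknown variances and no surrogates, the algorithm of \cite{cowan} satisfies
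\begin{equation}\label{eq:chk}
\E[\reg]\le\sum_{k\ne k^\star}\frac{2\Delta_k\log T}{\log(1+\Delta_k^2/\sigma_k^2)}+O\bigl((\log T)^{3/4}\log\log T\bigr).
\end{equation}

\subsection{MAB with surrogate rewards}\label{sec:model}

The $s$-th pull of arm $k$ reveals a reward and a surrogate,
\begin{equation}\label{eq:model}
\begin{pmatrix}R_{k,s}\\ \hat R_{k,s}\end{pmatrix}\sim
\N\left(\begin{pmatrix}\mu_k\\ \tilde\mu_k\end{pmatrix},\Sigma_k\right),\qquad
\Sigma_k=\begin{pmatrix}\sigma_k^2&\rho_k\sigma_k\tilde\sigma_k\\ \rho_k\sigma_k\tilde\sigma_k&\tilde\sigma_k^2\end{pmatrix}\succ0 .
\end{equation}
Before the first round, the learner receives $N_k\ge0$ offline surrogates $\hat R^\off_{k,s}\sim\N(\tilde\mu_k,\tilde\sigma_k^2)$. All pairs and offline surrogates are mutually independent. The instance $\theta=(\mu_k,\tilde\mu_k,\Sigma_k)_{k\le K}$ is unknown.

Write $d_k=\Delta_k/\sigma_k$. Theorem~1 of \cite{ji} assumes that, for some $\delta_k\in(0,1)$,
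\begin{equation}\label{eq:oldcond}
N_k\ge\frac1{\delta_k}\left(\frac{2\log T}{\log(1+d_k^2/24)}+3\right)\qquad\text{for all }k\ne k^\star,
\end{equation}
and shows that MLA-UCB satisfies
\begin{equation}\label{eq:old}
\E[\reg]\le\sum_{k\ne k^\star}\frac{2\Delta_k\log T}{\log\Bigl(1+d_k^2\big/\bigl(\sqrt{1-\rho_k^2}+\sqrt{\delta_k}\bigr)^2\Bigr)}+O\bigl((\log T)^{5/6}\bigr).
\end{equation}
When $N_k=\Omega((\log T)^{4/3})$, they deduce \eqref{eq:old} with $\delta_k=0$. Their lower bound matches that leading term.

Throughout, $C$ and $c$ denote positive constants whose values may change between occurrences. Unless called absolute, they may depend on $\theta$. They do not depend on $T$ or on the offline sample sizes.

\section{PL-UCB: algorithm and regret analysis}

\subsection{Profile likelihood confidence bound}

Fix an arm $k$ and its first $n\ge4$ pairs. Let $\bar y_{k,n}$ and $\hat v_{k,n}$ be the empirical mean and variance of the $n$ online surrogates. Let $\bar y^\all_{k,n}$ and $\hat v^\all_{k,n}$ be those of all $n+N_k$ surrogates. Let $\hat f_{k,n}$ be the least squares line of reward on surrogate, and $\hat s^2_{k,n}$ its mean squared residual. Each sum of squares is divided by its number of terms. By Proposition~1 of \cite{ji}, their estimator is $\hat\mu^\mla_{k,n}=\hat f_{k,n}(\bar y^\all_{k,n})$.

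This estimator has two sources of error, the surrogate mean and the regression line. MLA-UCB bounds each at the full confidence level and adds the two widths. We let them share one budget. For a candidate value $(x,y)$ of $(\mu_k,\tilde\mu_k)$, put $Z_{k,n}(y)=1+(y-\bar y_{k,n})^2/\hat v_{k,n}$ and
\begin{align*}
G^{(1)}_{k,n}(y)&=\frac{n+N_k-2}{2}\log\left(1+\frac{(y-\bar y^\all_{k,n})^2}{\hat v^\all_{k,n}}\right),\\
G^{(2)}_{k,n}(x,y)&=\frac{n-3}{2}\log\left(1+\frac{(x-\hat f_{k,n}(y))^2}{\hat s^2_{k,n}Z_{k,n}(y)}\right),
\qquad G_{k,n}=G^{(1)}_{k,n}+G^{(2)}_{k,n}.
\end{align*}
Apart from the corrections $-2$ and $-3$, this is the generalized log-likelihood ratio of $(x,y)$, split into marginal and conditional parts as in \cite{anderson}. The upper confidence bound at level $\ell\ge0$ is the largest $x$ such that $G_{k,n}(x,y)\le\ell$ for some $y$. It is given by a maximization over an interval:
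\begin{equation}\label{eq:index}
U_{k,n}(\ell)=\max_{y:\,G^{(1)}_{k,n}(y)\le\ell}\left\{\hat f_{k,n}(y)+\hat s_{k,n}\sqrt{Z_{k,n}(y)\Bigl(e^{2(\ell-G^{(1)}_{k,n}(y))/(n-3)}-1\Bigr)}\right\}.
\end{equation}
It is nondecreasing in $\ell$, and $U_{k,n}(0)=\hat\mu^\mla_{k,n}$. The next two results control it from both sides, for every $N_k\ge0$.

\begin{proposition}\label{prop:under}
There are absolute constants $C,c$ such that, for all $\varepsilon\in(0,1]$, $\ell\ge0$ and $n_0\ge4$,
\[
\sum_{n\ge n_0}\P\bigl(U_{k,n}(\ell)<\mu_k-\varepsilon\sigma_k\bigr)\le\frac{C(1+\ell)}{\varepsilon^2}\exp\bigl(-\ell-c\varepsilon\sqrt\ell-c\varepsilon^2n_0\bigr).
\]
\end{proposition}

\begin{proposition}\label{prop:over}
There are absolute constants $C,c$ such that, for all $\varepsilon\in(0,1]$, $\ell\ge0$ and $n\ge4$ with $n>32\ell/\varepsilon^2$,
\[
\P\bigl(U_{k,n}(\ell)\ge\mu_k+\varepsilon\sigma_k\bigr)\le Ce^{-c\varepsilon^4n}.
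\]
\end{proposition}

\subsection{PL-UCB algorithm}

Because of the factor $e^{-c\varepsilon\sqrt\ell}$ in Proposition~\ref{prop:under}, the level $\ell=\log t$ already gives error probabilities that are summable over $t$. This leads to Algorithm~\ref{alg}. It has no tuning parameter and stores only first and second empirical moments.

\begin{algorithm}[ht]
\caption{Profile Likelihood Upper Confidence Bound (PL-UCB)}\label{alg}
\begin{algorithmic}
\STATE In the first $4K$ rounds, collect four pairs from every arm.
\FOR{$t=4K+1,4K+2,\dots$}
\STATE Choose $A_t\in\arg\max_kU_{k,n_{k,t}}(\log t)$, with $U$ given by \eqref{eq:index}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

For $k\ne k^\star$ and $u\in\R$, define
\[
w_k(u)=\Bigl(1,\ u,\ \frac{d_k-|\rho_k|u}{\sqrt{1-\rho_k^2}}\Bigr)^\top,\qquad \tilde w(u)=(1,u)^\top,
\]
\[
I_k(u)=\log\|w_k(u)\|=\frac12\log\Bigl(1+d_k^2+\frac{(u-|\rho_k|d_k)^2}{1-\rho_k^2}\Bigr),\qquad J(u)=\log\|\tilde w(u)\|.
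\]
Consider an alternative that raises the mean reward of arm $k$ to $\mu^\star$ and moves its surrogate mean by $u$ standard deviations in the direction of the correlation. For a suitable covariance, each pull gives information $I_k(u)$ against it, and each offline surrogate gives $J(u)$. The total must reach $\log T$ for every $u$. We therefore set
\begin{equation}\label{eq:psi}
\psi_k(\alpha)=\sup_{u\in\R}\frac{1-\alpha J(u)}{I_k(u)}\quad(0\le\alpha\le\infty),\qquad n_k^\star(L,N)=L\,\psi_k(N/L),
\end{equation}
with the convention $\infty\cdot0=0$. Then $n_k^\star(\log T,N_k)$ is the quantity in \eqref{eq:intro}.

\begin{proposition}\label{prop:psi}
The function $\psi_k$ is convex, nonincreasing and continuous on $[0,\infty]$, with
\[
\psi_k(0)=\frac2{\log(1+d_k^2)},\qquad\psi_k(\infty)=\frac2{\log\bigl(1+d_k^2/(1-\rho_k^2)\bigr)}.
\]
If $\rho_k\ne0$, then $c/(1+\alpha)\le\psi_k(\alpha)-\psi_k(\infty)\le C/(1+\alpha)$ for all $\alpha$. Moreover,
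\begin{equation}\label{eq:psibound}
\psi_k(\alpha)\le\frac2{\log\bigl(1+d_k^2/(1-\rho_k^2+\rho_k^2\gamma)\bigr)},\qquad\text{where }\gamma=\frac{\psi_k(\alpha)}{\psi_k(\alpha)+\alpha}.
\end{equation}
\end{proposition}

The evidence against each alternative is random, which produces a second-order term. Index matrix rows and columns from $0$, and write $\ray{S}{z}=z^\top Sz/\|z\|^2$. For symmetric matrices $S\in\R^{3\times3}$ and $S'\in\R^{2\times2}$, let
\begin{equation}\label{eq:Phi}
\Phi_k(S,S')=\sup_{u\in\R}\frac{L-NJ(u)+\frac12\ray{S}{w_k(u)}+\frac12\ray{S'}{\tilde w(u)}}{I_k(u)} .
\end{equation}
Let $\Xi$ be a symmetric $3\times3$ matrix with $\Xi_{00}=0$ and independent entries $\Xi_{01},\Xi_{02},\Xi_{12}\sim\N(0,1)$ and $\Xi_{11},\Xi_{22}\sim\N(0,2)$. Let $\Xi'$ be an independent copy of its upper left $2\times2$ block. For $L\ge1$ and $N\ge0$, the \emph{fluctuation term} is
\[
F_k(L,N)=\E\Bigl[\Phi_k\bigl(\sqrt{n_k^\star}\,\Xi,\sqrt N\,\Xi'\bigr)\Bigr]-n_k^\star,\qquad n_k^\star=n_k^\star(L,N).
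\]

\begin{proposition}\label{prop:F}
We have $0\le F_k(L,N)\le C\sqrt L$. Moreover, one of the following holds.
\begin{enumerate}[(a)]
\item $F_k$ is bounded.
\item There is $\alpha_k^{\rm c}\in(0,\infty)$ such that $F_k$ is bounded on $\{|N/L-\alpha_k^{\rm c}|\ge\eta\}$ for each $\eta>0$. If $L\to\infty$ and $N=\alpha_k^{\rm c}L+O(1)$, then $F_k=(\kappa_k+o(1))\sqrt L$, where $\kappa_k>0$ is given in \eqref{eq:kappa}.
\item The statement in (b) holds with $F_k=\Theta(L^{1/3})$ in place of $F_k=(\kappa_k+o(1))\sqrt L$.
\end{enumerate}
Put $v_k=(1+d_k^2)(1-\rho_k^2)$. Case (a) holds if $|\rho_k|d_k<2\min\{1,\sqrt{v_k}\}$, and case (b) holds if $|\rho_k|d_k>1+\sqrt{v_k}$.
\end{proposition}

For example, $(\rho_k,d_k)=(0.9,1)$ falls in case (a), and $(0.9,3)$ in case (b). We can now state our main result.

\begin{theorem}\label{thm:upper}
Under model \eqref{eq:model}, there is a constant $C$ depending only on $\theta$ such that, for all $T\ge4K$ and all $N_1,\dots,N_K\ge0$, Algorithm~\ref{alg} satisfies
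\begin{equation}\label{eq:main}
\E[\reg]\le\sum_{k\ne k^\star}\Delta_k\left[\psi_k\Bigl(\frac{N_k}{\log T}\Bigr)\log T+F_k(\log T,N_k)\right]+C .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:upper}
For all $T\ge4K$ and all offline sample sizes, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:price}
\E[\reg]\le\sum_{k\ne k^\star}\frac{2\Delta_k\log T}{\log\Bigl(1+\frac{\Delta_k^2}{\sigma_k^2(1-\rho_k^2)}\Bigr)}
+C\sum_{k\ne k^\star:\,\rho_k\ne0}\frac{(\log T)^2}{\log T+N_k}+C .
\end{equation}
Under condition \eqref{eq:oldcond}, it also satisfies
\begin{equation}\label{eq:compare}
\E[\reg]\le\sum_{k\ne k^\star}\frac{2\Delta_k\log T}{\log\bigl(1+d_k^2/(1-\rho_k^2+\rho_k^2\delta_k)\bigr)}+C\sqrt{\log T}.
\end{equation}
\end{corollary}

These bounds compare with the earlier ones as follows.
\begin{enumerate}
\item Since $1-\rho_k^2+\rho_k^2\delta_k<(\sqrt{1-\rho_k^2}+\sqrt{\delta_k})^2$, our leading constant is strictly smaller than that of \eqref{eq:old} whenever \eqref{eq:oldcond} holds. For instance, take $d_k=1/2$, $\rho_k^2=1/2$ and $N_k\approx200\log T$. The coefficient of $\Delta_k\log T$ in \eqref{eq:old} exceeds $23$, whereas \eqref{eq:psibound} gives $\psi_k(200)<5.2$. Here $\psi_k(0)\approx8.96$ and $\psi_k(\infty)\approx4.93$.
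\item If $N_k=\Omega((\log T)^{4/3})$, the remainder $O((\log T)^{5/6})$ becomes $O((\log T)^{2/3})$. If $N_k=\Omega((\log T)^2)$, it becomes $O(1)$.
\item If every $N_k$ is zero, \eqref{eq:main} gives the leading term of \eqref{eq:chk} with remainder $O(1)$.
\end{enumerate}

We turn to lower bounds. Fix arbitrary sequences $N_k=N_k(T)$. A policy may be randomized and may depend on $T$, and we require it to behave well only along these sequences.

\begin{definition}\label{def}
A policy is \emph{uniformly good} if $\E_\theta[\reg]=o(T^a)$ for every instance $\theta$ and every $a>0$. It is \emph{locally uniformly polylogarithmic} if, for every compact set of parameters with all $\Sigma_k\succ0$, there is $p<\infty$ such that
\[
\E_\theta[\reg]\le\left(\frac{\log T}{\min\{1,\Delta_{\min}\}}\right)^p
\]
for all $T\ge3$ and all $\theta$ in that set that have a unique optimal arm.
\end{definition}

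The first class is the one used in \cite{lai,ji}. A second-order bound needs the quantitative control of the second class, because its proof uses alternatives whose gaps shrink with $T$. Algorithm~\ref{alg} belongs to both classes, by Theorem~\ref{thm:general} in the appendix.

\begin{theorem}\label{thm:lower}
Under model \eqref{eq:model}, every uniformly good policy satisfies
\begin{equation}\label{eq:lower1}
\E[\reg]\ge(1-o(1))\sum_{k\ne k^\star}\Delta_k\,\psi_k\Bigl(\frac{N_k}{\log T}\Bigr)\log T .
\end{equation}
Every locally uniformly polylogarithmic policy satisfies
\begin{equation}\label{eq:lower2}
\E[\reg]\ge\sum_{k\ne k^\star}\Delta_k\left[\psi_k\Bigl(\frac{N_k}{\log T}\Bigr)\log T+F_k(\log T,N_k)\right]-O(\log\log T).
\end{equation}
\end{theorem}

Together with Propositions~\ref{prop:psi} and~\ref{prop:F}, the two theorems settle the questions in the introduction. Among uniformly good policies, the constant $\sum_k\Delta_k\psi_k(\infty)$ of \cite{ji} is attainable if and only if $N_k/\log T\to\infty$ for each suboptimal arm with $\rho_k\ne0$. Samples of size $o(\log T)$ bring no first-order gain. In the second class, the middle term of \eqref{eq:price} is necessary up to a constant factor and an additive $O(\log\log T)$. In particular, the exponent $2/3$ above is exact when $N_k=\Theta((\log T)^{4/3})$ and $\rho_k\neq0$. The terms of order $\sqrt{\log T}$ and $(\log T)^{1/3}$ at a critical ratio are likewise unavoidable. The error term in \eqref{eq:lower2} cannot be replaced by $o(\log\log T)$; see Remark~\ref{rem}.

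\section{Extension: Bounded rewards with non-Gaussian distribution}

For non-Gaussian data, the guarantee in \cite{ji} requires each pull to return a batch of at least $8(\log T)^4$ observations, and no matching lower bound is given. For bounded data, the variational formula \eqref{eq:psi} has an exact analogue that needs no batches.

\subsection{Basic settings}

For a distribution $Q$ of $(R,\hat R)$, let $\tilde Q$ denote the marginal of $\hat R$.

\begin{assumption}\label{asm}
The setting is that of Section~\ref{sec:model}, except that the pairs of arm $k$ have an arbitrary unknown distribution $P_k$ on $[0,1]^2$ and its offline surrogates have distribution $\tilde P_k$. Also, $\mu^\star<1$.
\end{assumption}

For $k\ne k^\star$ and $\alpha\in[0,\infty]$, define
\[
\psi_k^{\rm bd}(\alpha)=\sup\left\{\frac{1-\alpha\,\KL(\tilde P_k\|\tilde Q)}{\KL(P_k\|Q)}:\ Q\text{ on }[0,1]^2,\ \E_Q[R]\ge\mu^\star,\ \KL(P_k\|Q)<\infty\right\}.
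\]
This quantity depends on the whole joint distribution, so it reflects nonlinear dependence as well as correlation.

\subsection{A likelihood index for bounded rewards}

Given $n\ge1$ pairs of arm $k$, put $D_n=\lceil\log(n+1)\rceil$ and $N_{k,n}=\min\{N_k,n^2\}$. Round every coordinate upward to the grid $\{1/D_n,2/D_n,\dots,1\}$. Let $\hat P_{k,n}$ be the empirical distribution of the rounded pairs, and $\hat P^\off_{k,n}$ that of the first $N_{k,n}$ rounded offline surrogates. Define
\[
V_{k,n}(t)=\max\Bigl\{\E_Q[R]:\ n\,\KL(\hat P_{k,n}\|Q)+N_{k,n}\KL(\hat P^\off_{k,n}\|\tilde Q)\le\ell_n(t)\Bigr\},
\]
\[
\ell_n(t)=\log t+2\log(1+\log t)+5D_n^2\log(n+1).
\]
Here $Q$ ranges over distributions on the $D_n^2$ grid points, so this is a convex program. The offline term is omitted if $N_k=0$, and $V_{k,n}(t)=0$ if the program is infeasible. The algorithm samples every arm once and then chooses $A_t\in\arg\max_kV_{k,n_{k,t}}(t)$.

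\subsection{Regret analysis}

\begin{theorem}\label{thm:bounded}
Suppose that Assumption~\ref{asm} holds and that $N_k/\log T\to\alpha_k\in[0,\infty]$ for every $k$. The algorithm above satisfies
\[
\lim_{T\to\infty}\frac{\E[\reg]}{\log T}=\sum_{k\ne k^\star}\Delta_k\,\psi_k^{\rm bd}(\alpha_k).
\]
For every policy that is uniformly good on the instances of Assumption~\ref{asm}, the lower limit of $\E[\reg]/\log T$ is at least this value.
\end{theorem}

\section{Conclusion}

We determined how the optimal regret of a bandit with surrogate rewards depends on the offline sample size. The answer is accurate to $O(\log\log T)$ for Gaussian data and to first order for bounded data. In both models, the hardest alternative may move the distribution of the surrogate along with that of the reward, and an optimal index charges both movements to one likelihood budget. Our results are theoretical, and the additive constants are instance-dependent and not optimized. The second-order term for bounded data and the corresponding theory for contextual bandits remain open.

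\appendix
\section{Proof}

When a single arm is considered we drop the subscript $k$ and write $M=n+N$. Changing the sign of an arm's surrogates leaves the index unchanged and preserves both policy classes. In the Gaussian proofs we may therefore assume $\rho\ge0$. Matrix norms are operator norms.

\subsection{Analysis of the profile likelihood confidence bound}

\begin{lemma}\label{lem:t}
Let $\xi\sim\N(0,1)$ and $V\sim\chi^2_p$ be independent, with $p\ge1$. For $a,r\ge0$,
\[
\P\Bigl(\xi>a+\sqrt{V(e^{2r/p}-1)}\Bigr)\le\tfrac12e^{-r-a^2/2}.
\]
\end{lemma}
\begin{proof}
For $x\ge0$ we have $\P(\xi>a+x)\le\frac12e^{-a^2/2-x^2/2}$. Condition on $V$ and use $\E[e^{-\lambda V/2}]=(1+\lambda)^{-p/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:under}]
Let $\hat y$ be the point of $[\tilde\mu-\varepsilon\tilde\sigma/2,\tilde\mu+\varepsilon\tilde\sigma/2]$ closest to $\bar y_n^\all$. Put $\Gamma=G_n^{(1)}(\hat y)$, $Z=Z_n(\hat y)$ and $\mathcal B=\{U_n(\ell)<\mu-\varepsilon\sigma\}$.

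\textbf{Step 1: the marginal part.} We can write $\bar y^\all_n=\tilde\mu+\tilde\sigma\xi/\sqrt M$ and $\hat v_n^\all=\tilde\sigma^2V/M$, with independent $\xi\sim\N(0,1)$ and $V\sim\chi^2_{M-1}$. Then
\[
\Gamma=\frac{M-2}2\log\left(1+\frac{(|\xi|-\varepsilon\sqrt M/2)_+^2}{V}\right).
\]
Let $\vartheta=1+1/M$, so that $\vartheta\le(M-1)/(M-2)$. Lemma~\ref{lem:t} gives
\begin{equation}\label{eq:Gamma}
\P(\Gamma>r)\le e^{-\vartheta r-\varepsilon^2M/8}\qquad(r\ge0).
\end{equation}

\textbf{Step 2: the conditional part.} Let $\mathcal F$ be generated by the $M$ surrogates, so that $\hat y,\Gamma,Z$ are $\mathcal F$-measurable. Put $s^2=(1-\rho^2)\sigma^2$. Given $\mathcal F$, the variable $\hat f_n(\hat y)$ is Gaussian with variance $s^2Z/n$ and mean
\[
\mu+\rho\sigma(\hat y-\tilde\mu)/\tilde\sigma\ge\mu-\varepsilon\sigma/2 .
\]
It is conditionally independent of $V'=n\hat s_n^2/s^2\sim\chi^2_{n-2}$. Let $-\xi'$ be its standardization. If $\Gamma\le\ell$, then $\hat y$ is feasible in \eqref{eq:index}. As $s\le\sigma$, the event $\mathcal B$ then implies
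\[
\xi'>\frac\varepsilon2\sqrt{n/Z}+\sqrt{V'\bigl(e^{2(\ell-\Gamma)/(n-3)}-1\bigr)} .
\]
Since $(n-2)/(n-3)\ge1+1/n$, Lemma~\ref{lem:t} yields
\begin{equation}\label{eq:cond}
\P(\mathcal B\mid\mathcal F)\le\exp\Bigl(-\bigl(1+\tfrac1n\bigr)(\ell-\Gamma)-\frac{\varepsilon^2n}{8Z}\Bigr)\qquad\text{on }\{\Gamma\le\ell\}.
\end{equation}

\textbf{Step 3: combining the parts.} Outside an event of probability $Ce^{-cn}$, we have $|\bar y_n-\tilde\mu|\le\tilde\sigma/2$ and $\hat v_n\ge\tilde\sigma^2/2$, and hence $Z\le3$. Thus \eqref{eq:cond} gives
\[
\P(\mathcal B,\ \Gamma=0)\le Ce^{-\ell-\ell/n-c\varepsilon^2n}.
\]
In all cases $\P(\mathcal B\mid\mathcal F)\le\min\{1,e^{-\vartheta(\ell-\Gamma)}\}$. Integration by parts and \eqref{eq:Gamma} give
\[
\P(\mathcal B,\ \Gamma>0)\le e^{-\vartheta\ell}\P(\Gamma>0)+\int_0^\ell\vartheta e^{-\vartheta(\ell-r)}\P(\Gamma>r)\,dr\le(1+2\ell)e^{-\ell-\ell/M-\varepsilon^2M/8}.
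\]
For $j\in\{n,M\}$, we have $\ell/j+c\varepsilon^2j\ge\varepsilon\sqrt{2c\ell}+c\varepsilon^2n/2$. Summing over $n\ge n_0$ proves the claim. All the constants used are absolute.
\end{proof}

We next express $G_n$ in standardized coordinates. Let
\[
z(x,y)=\left(1,\ \frac{y-\tilde\mu}{\tilde\sigma},\ \frac{(x-\mu)/\sigma-\rho(y-\tilde\mu)/\tilde\sigma}{\sqrt{1-\rho^2}}\right)^\top,
\]
and let $\tilde z(y)$ consist of its first two coordinates. The last two coordinates of $z_s=z(R_s,\hat R_s)$ are independent standard normal variables. Define
\[
S_n=\sum_{s\le n}(z_sz_s^\top-\Id),\qquad S^\off=\sum_{s\le N}\bigl(\tilde z(\hat R_s^\off)\tilde z(\hat R_s^\off)^\top-\Id\bigr),
\]
and let $\tilde S_n$ be the upper left $2\times2$ block of $S_n$. These matrices are centered, and their $(0,0)$ entries vanish. Bernstein's inequality, applied to each entry, gives
\begin{equation}\label{eq:bern}
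\P(\|S_n\|>r)\le C\exp(-c\min\{r^2/n,r\})
\end{equation}
with absolute constants. The same bound holds for $S^\off$ and $\tilde S_n+S^\off$, with $N$ and $M$ in place of $n$.

Suppose that vectors $x_1,\dots,x_j$ have empirical mean $\bar x$ and empirical covariance $\hat\Sigma\succ0$, and let $W$ be the average of $\binom1{x_s}\binom1{x_s}^\top$. Block inversion gives
\[
\tbinom1x^\top W^{-1}\tbinom1x=1+(x-\bar x)^\top\hat\Sigma^{-1}(x-\bar x).
\]
The right side is invariant under invertible affine maps. For the $n$ online pairs, evaluated at $(x,y)$, it equals $Z_n(y)+(x-\hat f_n(y))^2/\hat s_n^2$. Write $h(z,E)=\frac12\log\bigl(z^\top(\Id+E)^{-1}z\bigr)$, $z=z(x,y)$ and $\tilde z=\tilde z(y)$. We obtain
\begin{equation}\label{eq:matrix}
\frac{G_n^{(1)}(y)}{M-2}=h\Bigl(\tilde z,\frac{\tilde S_n+S^\off}M\Bigr),\qquad
\frac{G_n^{(2)}(x,y)}{n-3}=h\Bigl(z,\frac{S_n}n\Bigr)-h\Bigl(\tilde z,\frac{\tilde S_n}n\Bigr).
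\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:over}]
If $\|E\|\le1/2$, then $|h(z,E)-\log\|z\||\le\|E\|$. By \eqref{eq:bern}, the three matrix arguments in \eqref{eq:matrix} have norm at most $\varepsilon^2/24$ outside an event of probability $Ce^{-c\varepsilon^4n}$. Suppose that they do, and let $x\ge\mu+\varepsilon\sigma$. By Cauchy--Schwarz, $\|z(x,y)\|^2\ge1+\varepsilon^2$ for every $y$, so $\log\|z\|\ge\varepsilon^2/4$. Since $G_n^{(1)}\ge0$ and $M-2\ge n-3$,
\[
G_n(x,y)\ge(n-3)\Bigl(\frac{\varepsilon^2}4-\frac{3\varepsilon^2}{24}\Bigr)\ge\frac{n\varepsilon^2}{32}>\ell .
\]
Hence $U_n(\ell)<\mu+\varepsilon\sigma$.
\end{proof}

Let $P$ be the true law of a pair. Let $Q_{x,y}$ be the Gaussian law with mean $(x,y)$ and covariance $\Sigma+gg^\top$, where $g=(x-\mu,y-\tilde\mu)^\top$. Write $z(x,y)=\binom1a$. In standardized coordinates, $P=\N(0,\Id)$ and $Q_{x,y}=\N(a,\Id+aa^\top)$. The Sherman--Morrison formula gives
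\[
\log\frac{dP}{dQ_{x,y}}(\zeta)=\frac12\log(1+\|a\|^2)-\frac{(1+a^\top\zeta)^2-(1+\|a\|^2)}{2(1+\|a\|^2)} .
\]
The surrogate marginals obey the same formula in dimension one. The log-likelihood ratio of $P$ against $Q_{x,y}$, based on $n$ pairs and the offline sample, is therefore
\begin{equation}\label{eq:LLR}
\Lambda_n(x,y)=n\log\|z\|+N\log\|\tilde z\|-\tfrac12\ray{S_n}{z}-\tfrac12\ray{S^\off}{\tilde z}.
\end{equation}
Since $\|z\|\ge1$ and $\tilde z$ does not depend on $x$,
\begin{equation}\label{eq:lipx}
|\Lambda_n(x,y)-\Lambda_n(x',y)|\le C(n+\|S_n\|)\,|x-x'|\qquad\text{for all }x,x',y.
\end{equation}

\begin{lemma}\label{lem:GLR}
If $n\ge4$ and $\|S_n\|\le n/2$, then $\Lambda_n(x,y)\le\frac n{n-3}G_n(x,y)+\|S_n\|^2/n$ for all $x,y$.
\end{lemma}
\begin{proof}
Let $\Id+E\succ0$. By Cauchy--Schwarz, $\ray{(\Id+E)^{-1}}{z}\ge1/(1+\ray Ez)$. Hence
\[
h(z,E)\ge\log\|z\|-\tfrac12\ray Ez .
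\]
If $\|E\|\le1/2$, the identity $(\Id+E)^{-1}=\Id-E+E(\Id+E)^{-1}E$ also gives
\[
h(z,E)\le\log\|z\|-\tfrac12\ray Ez+\|E\|^2 .
\]
Now $\frac n{n-3}G_n\ge\frac M{M-2}G_n^{(1)}+\frac n{n-3}G_n^{(2)}$. Substitute \eqref{eq:matrix}, and apply the first inequality to the two added terms and the second to the subtracted term. The terms $\ray{\tilde S_n}{\tilde z}$ cancel, leaving $\Lambda_n(x,y)-\|\tilde S_n\|^2/n$. Finally, $\|\tilde S_n\|\le\|S_n\|$.
\end{proof}

\subsection{Analysis of the regret benchmark}

Fix a suboptimal arm, $L\ge1$ and $N\ge0$, and put $b=\rho d$. We have $I\ge I(b)>0$ and $0\le J\le I$. Projecting $u$ onto $[0,b]$ decreases both $I$ and $J$, and the supremum in \eqref{eq:psi} is positive. It is therefore attained in $[0,b]$, and
\[
L/I(0)\le n^\star\le L/I(b).
\]
Let $\phi_u(S,S')$ denote the ratio in \eqref{eq:Phi}, and put $y_u=\tilde\mu+\tilde\sigma u$. Since $z(\mu^\star,y_u)=w(u)$, formula \eqref{eq:LLR} becomes
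\begin{equation}\label{eq:key}
\Lambda_n(\mu^\star,y_u)-L=I(u)\bigl(n-\phi_u(S_n,S^\off)\bigr).
\end{equation}
Both regret bounds rest on this identity.

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is convex, and it is $1/(2I(b))$-Lipschitz in each argument. Suppose that $S'_{00}=0$, $\|S\|\le a\sqrt L$ and $\|S'\|\le a\sqrt N$.
\begin{enumerate}[(a)]
\item We have $|\Phi(S,S')-n^\star|\le C(a\sqrt L+a^2)$.
\item If $a\le\sqrt L/3$, then $\Phi(S,S')\le\max_{u\in\mathcal U}\phi_u(S,S')+C$. Here $\mathcal U\subset\{u:I(u)\le4I(0)\}$ is a set of at most $L+2$ points that does not depend on $S,S',a$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertion holds because each $\phi_u$ is affine with the stated Lipschitz constant. Put $q=NJ(u)$. Since $u^2/(1+u^2)\le2J(u)$,
\[
\tfrac12|\ray{S'}{\tilde w(u)}|\le\|S'\|\frac{2|u|+u^2}{2(1+u^2)}\le3a\sqrt q\le\frac q2+\frac92a^2 .
\]
Thus the numerator of $\phi_u$ is within $a\sqrt L/2+3a\sqrt q$ of $L-q$, and it is at most
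\begin{equation}\label{eq:num}
L-q/2+a\sqrt L/2+9a^2/2 .
\end{equation}

(a) If $q\le2L$, then $|\phi_u(S,S')-\phi_u(0,0)|\le Ca\sqrt L$. This covers the maximizer of $\phi_u(0,0)$, where the value is $n^\star$ and $q<L$. If $q>2L$, then \eqref{eq:num} gives $\phi_u\le C(a\sqrt L+a^2)$. The two bounds prove (a).

(b) Now \eqref{eq:num} is at most $2L-q/2$, while $\phi_0\ge L/(2I(0))$. So the supremum may be restricted to the interval
\[
\{u:\ I(u)\le4I(0),\ NJ(u)\le4L\}.
\]
The first constraint bounds $u$, so $J(u)\ge cu^2$ there. Hence the interval lies in $[-r,r]$ with $r=C\min\{1,\sqrt{L/N}\}$. On it, the numerator of $\phi_u$ is at most $CL$ in absolute value, and
\[
r\,|\partial_u\phi_u|\le Cr\bigl(L+Nr+\|S\|+\|S'\|\bigr)\le CL .
\]
Take for $\mathcal U$ a set of $\lceil L\rceil+1$ equally spaced points spanning the interval.
\end{proof}

From now on, $\omega=1+\|\Xi\|+\|\Xi'\|$. This variable has finite moments of all orders. The next lemma is a quantile coupling in the style of \cite{kmt}. We give a direct proof using the change of variable of \cite{temme}.

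\begin{lemma}\label{lem:couple}
There are functions $W_3,W_4,\dots$ of $\Xi$ and a function $W^\off$ of $\Xi'$ such that, for each $n\ge3$, the pair $(W_n,W^\off)$ has the law of $(S_n,S^\off)$ and
\[
\|W_n-\sqrt n\,\Xi\|+\|W^\off-\sqrt N\,\Xi'\|\le C\omega^2 .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: one chi-square variable.} Let $\chi_p$ be the increasing map that sends $\N(0,1)$ to the $\chi^2_p$ distribution, and put $\chi_0=0$. We claim that
\begin{equation}\label{eq:chi}
|\chi_p(\xi)-p-\sqrt{2p}\,\xi|\le C(1+\xi^2).
\end{equation}
Let $\lambda:\R\to(0,\infty)$ be the smooth increasing solution of $x^2=\lambda-1-\log\lambda$. It has $\lambda(0)=1$ and $\lambda'(0)=\sqrt2$, with $\lambda(x)\sim x^2$ at $+\infty$ and $\lambda(x)\sim e^{-1-x^2}$ at $-\infty$. Hence $|\lambda(x)-1-\sqrt2x|\le Cx^2$ on $\R$.

For $p\ge1$, write a $\chi^2_p$ variable as $p\lambda(\eta/\sqrt p)$. The density of $\eta$ is proportional to $e^{-\eta^2/2}g(\eta/\sqrt p)$, where $g(x)=x/(\lambda(x)-1)$ is smooth and positive. The derivative
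\[
(\log g)'(x)=\frac1x-\frac{2x\lambda(x)}{(\lambda(x)-1)^2}
\]
tends to $0$ at $\pm\infty$, so its absolute value is bounded by some $c_0$. The law of $\eta$ therefore lies between $\N(-c_0/\sqrt p,1)$ and $\N(c_0/\sqrt p,1)$ in likelihood ratio order, and hence in stochastic order. Under the quantile coupling, $|\eta-\xi|\le c_0/\sqrt p$. This proves \eqref{eq:chi}.

\textbf{Step 2: the matrices.} Put $V_1=\chi_{n-1}(\Xi_{11}/\sqrt2)$ and $V_2=\chi_{n-2}(\Xi_{22}/\sqrt2)$. Define the symmetric matrix $W_n$ by $(W_n)_{00}=0$ and
\begin{align*}
(W_n)_{0i}&=\sqrt n\,\Xi_{0i}\quad(i=1,2), & (W_n)_{11}&=V_1+\Xi_{01}^2-n,\\
(W_n)_{12}&=\sqrt{V_1}\,\Xi_{12}+\Xi_{01}\Xi_{02}, & (W_n)_{22}&=V_2+\Xi_{12}^2+\Xi_{02}^2-n .
\end{align*}
The Gaussian sample mean is independent of the scatter matrix, and the latter has the Bartlett decomposition. Hence $W_n$ has the law of $S_n$. By \eqref{eq:chi}, $|V_1-n|\le C(\omega\sqrt n+\omega^2)$, and so
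\[
|\sqrt{V_1}-\sqrt n|\le\min\bigl\{|V_1-n|/\sqrt n,\ \sqrt{|V_1-n|}\bigr\}\le C\omega .
\]
Together with \eqref{eq:chi}, this bounds each entry of $W_n-\sqrt n\,\Xi$ by $C\omega^2$. For $N\ge1$, define $W^\off$ by the formulas for the upper left block, using $N$ and $\Xi'$. For $N=0$, take $W^\off=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
On $[0,\infty)$, $\psi$ is a supremum of affine functions with slopes in $[-1,0]$. It is thus convex, nonincreasing and $1$-Lipschitz. Its endpoint values are $1/I(b)$ and $1/I(0)$, so it is constant if $\rho=0$.

Let $\rho>0$. On $[0,b]$, the function $1/I$ is increasing and has a positive derivative at $0$. On that interval,
\[
cu\le\frac1{I(u)}-\frac1{I(0)}\le Cu,\qquad cu^2\le\frac{J(u)}{I(u)}\le Cu^2 .
\]
So $\psi(\alpha)-\psi(\infty)$ lies between $\max_{[0,b]}(cu-C\alpha u^2)$ and $\max_{[0,b]}(Cu-c\alpha u^2)$. Both have order $1/(1+\alpha)$. This also gives continuity at $\infty$.

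For \eqref{eq:psibound}, we may assume $\alpha<\infty$. Let $u$ attain $\psi=\psi(\alpha)$, and let $r$ be the last coordinate of $w(u)$. From $\psi I(u)+\alpha J(u)=1$ and Bernoulli's inequality,
\[
e^{2/\psi}=(1+u^2+r^2)(1+u^2)^{1/\gamma-1}\ge1+u^2/\gamma+r^2 .
\]
Cauchy--Schwarz gives $d^2=(\rho u+\sqrt{1-\rho^2}\,r)^2\le(\rho^2\gamma+1-\rho^2)(u^2/\gamma+r^2)$, and \eqref{eq:psibound} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:F}]
We allow real $N$. Put $B=n^\star+N$ and $\gamma=n^\star/B$. As a function of $\alpha=N/L$, the ratio $\gamma=\psi(\alpha)/(\psi(\alpha)+\alpha)$ is a decreasing homeomorphism from $[0,\infty]$ onto $[0,1]$. Define
\[
H_\gamma=\gamma I+(1-\gamma)J,\qquad D_\gamma=\frac{H_\gamma-\min H_\gamma}I,\qquad
Y_\gamma(u)=\frac{\sqrt\gamma\,\ray{\Xi}{w(u)}+\sqrt{1-\gamma}\,\ray{\Xi'}{\tilde w(u)}}{2I(u)} .
\]
The definition of $n^\star$ says that $B\min H_\gamma=L$. Therefore
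\begin{equation}\label{eq:F}
F=\E\sup_u\bigl\{\sqrt B\,Y_\gamma(u)-BD_\gamma(u)\bigr\}.
\end{equation}
The process $Y_\gamma$ is centered and bounded by $C\omega$, with $|Y_\gamma(u)-Y_\gamma(u')|\le C\omega\min\{1,|u-u'|\}$. Also, $D_\gamma(u)\to1$ as $|u|\to\infty$, uniformly in $\gamma$. Evaluating \eqref{eq:F} at a minimizer of $H_\gamma$ gives $F\ge0$. Lemma~\ref{lem:Phi}(a) gives $F\le C\sqrt L$.

\textbf{Step 1: regular values.} Call $\gamma$ \emph{regular} if $H_\gamma$ has a unique minimizer $u_\gamma$ and $H_\gamma''(u_\gamma)>0$. On a compact set of regular values,
\[
D_\gamma(u)\ge c\min\{1,|u-u_\gamma|\}^2 .
\]
Otherwise the ratio $D_\gamma(u)/\min\{1,|u-u_\gamma|\}^2$ tends to $0$ along some sequence $(\gamma_j,u_j)$ with $\gamma_j\to\gamma$. Then $u_j$ and $u_{\gamma_j}$ both converge to $u_\gamma$. By Taylor's formula the ratio tends to $H''_\gamma(u_\gamma)/(2I(u_\gamma))>0$, a contradiction. Subtracting the centered variable $\sqrt B\,Y_\gamma(u_\gamma)$ in \eqref{eq:F}, we obtain, on such a set,
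\[
F\le\E\sup_{r\ge0}\bigl(C\omega\sqrt B\,r-cBr^2\bigr)\le C .
\]

\textbf{Step 2: at most one value is not regular.} The values $0$ and $1$ are regular, and all values are regular if $b=0$. Let $b>0$, $0<\gamma<1$ and $v=(1+d^2)(1-\rho^2)$. All critical points of $H_\gamma$ lie in $(0,b)$. There $J'>0$ and
\[
H_\gamma'=\gamma J'\cdot\Bigl(\frac{1-\gamma}\gamma-g\Bigr),\qquad g(u)=-\frac{I'(u)}{J'(u)}=\frac{(b-u)(1+u^2)}{u\,(v+(b-u)^2)} .
\]
We have $g(0+)=\infty$ and $g(b)=0$. Moreover,
\[
(\log g)'(u)=a_1(u)+a_v(b-u),\qquad\text{where }a_v(x)=\frac{x^2-v}{x(x^2+v)} .
\]
Put $x=b-u$. After clearing positive denominators, this derivative becomes
\[
(u^2-1)\,x\,(x^2+v)+(x^2-v)\,u\,(u^2+1).
\]
This is a quartic in $u$ with leading coefficient $b$, and it is negative at $0$ and at $b$. So it has a root on each side of $[0,b]$, and zero or two roots in $(0,b)$, counted with multiplicity. There are three cases.

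\emph{No root.} Then $g'<0$ and every $\gamma$ is regular. Step~1 gives (a).

\emph{Two simple roots $u_-<u_+$.} Then $g$ decreases, increases and decreases again. At a minimizer of $H_\gamma$, it must cross the level $(1-\gamma)/\gamma$ downward. So there is at most one minimizer in $(0,u_-)$, at most one in $(u_+,b)$, and no other. Each has $H''_\gamma>0$.

Consider the set of $\gamma\in[0,1]$ having a minimizer in $[0,u_-]$, and the set having a minimizer in $[u_+,b]$. They are closed, cover $[0,1]$, and contain $0$ and $1$ respectively, so they intersect. Suppose that $\gamma<\gamma'$ have minimizers $u,u'$. Adding the two optimality inequalities gives $(I-J)(u')\le(I-J)(u)$. As $I-J$ is strictly decreasing on $[0,b]$, this forces $u\le u'$. The intersection is therefore a single point $\gamma^{\rm c}\in(0,1)$. It has two minimizers $u_1<u_2$, and all other values are regular.

\emph{A double root $u_0$.} Then $g$ is strictly decreasing, and the minimizer is always unique. The only nonregular value $\gamma^{\rm c}$ is given by $(1-\gamma^{\rm c})/\gamma^{\rm c}=g(u_0)$. Since $H'_{\gamma^{\rm c}}$ has a zero of order exactly three at $u_0$, the function $D_{\gamma^{\rm c}}(u)$ lies between two positive multiples of $\min\{1,|u-u_0|\}^4$.

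To check the sufficient conditions, note that $a_v(x)$ decreases in $v$ and that $a_v(x)\le(x-\sqrt v)/v$ for $x>0$. With $v_0=\min\{1,v\}$, this gives $(\log g)'\le(b-2\sqrt{v_0})/v_0$. So there is no root if $b<2\sqrt{v_0}$. If $b>1+\sqrt v$, then $(\log g)'>0$ on $(1,b-\sqrt v)$, and there are two simple roots.

\textbf{Step 3: the critical value.} Let $\alpha^{\rm c}$ correspond to $\gamma^{\rm c}$. Boundedness away from $\alpha^{\rm c}$ follows from Step~1. Changing $N$ by $O(1)$ changes $n^\star$ and $F$ by $O(1)$, because $J\le I$ and $\Phi$ is Lipschitz. We may thus take $N=\alpha^{\rm c}L$, so that $B=(\psi(\alpha^{\rm c})+\alpha^{\rm c})L$. Write $Y=Y_{\gamma^{\rm c}}$.

The coefficients of $\Xi'_{01}$ and $\Xi'_{11}$ in $Y(u)$ are $2e(u)$ and $ue(u)$, where $e$ is continuous and positive on $(0,b)$. We have
\[
e(u)(u-u')=\bigl(ue(u)-u'e(u')\bigr)-u'\bigl(e(u)-e(u')\bigr).
\]
It follows that, for $u,u'$ in a compact subset of $(0,b)$,
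\begin{equation}\label{eq:max}
\E\max\{Y(u),Y(u')\}=\sqrt{\mathrm{Var}(Y(u)-Y(u'))/(2\pi)}\ge c|u-u'| .
\end{equation}

With two simple roots, $\sup_u\{Y(u)-\sqrt B\,D_{\gamma^{\rm c}}(u)\}$ decreases to $\max\{Y(u_1),Y(u_2)\}$ as $B\to\infty$. Dominated convergence proves (b), with
\begin{equation}\label{eq:kappa}
\kappa=\sqrt{\frac{(\psi(\alpha^{\rm c})+\alpha^{\rm c})\,\mathrm{Var}(Y(u_1)-Y(u_2))}{2\pi}}>0 .
\end{equation}
With a double root, the argument of Step~1 gives
\[
F\le\E\sup_{r\ge0}\bigl(C\omega\sqrt B\,r-cBr^4\bigr)\le CB^{1/3}.
\]
Restricting \eqref{eq:F} to $\{u_0,u_0+r\}$ and using \eqref{eq:max} gives $F\ge c\sqrt B\,r-CBr^4$ for small $r>0$. Taking $r$ to be a small multiple of $B^{-1/6}$ proves (c).
\end{proof}

\subsection{Proof of regret upper bound}

Theorem~\ref{thm:upper} is the case $\ell(t)=\log t$ of the following statement.

\begin{theorem}\label{thm:general}
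Let $\ell$ be nondecreasing on $[1,\infty)$, with $\log t-\log(1+\log t)\le\ell(t)\le\log t$. Run Algorithm~\ref{alg} with $\ell(t)$ in place of $\log t$. This policy is locally uniformly polylogarithmic, and hence uniformly good. If $L=\ell(T)\ge1$, then for each $k\ne k^\star$,
\[
\E[\tau_k]\le n_k^\star(L,N_k)+F_k(L,N_k)+C .
\]
\end{theorem}

\begin{proof}
Put $\varepsilon=\min\{1,\Delta_{\min}/(2\max_j\sigma_j)\}$ and $x_0=\mu^\star-\varepsilon\sigma_{k^\star}$. Then $\mu_j+\varepsilon\sigma_j\le x_0$ for all $j\ne k^\star$. Propositions~\ref{prop:under} and~\ref{prop:over} give, with absolute constants,
\begin{gather}
\pi(t):=\sum_{n\ge4}\P\bigl(U_{k^\star,n}(\ell(t))<x_0\bigr)\le\frac{C(1+\log t)^2}{\varepsilon^2t}\,e^{-c\varepsilon\sqrt{\ell(t)}},\label{eq:pi}\\
\P\bigl(U_{j,n}(r)\ge x_0\bigr)\le Ce^{-c\varepsilon^4n}\qquad(j\ne k^\star,\ n\ge4,\ n>32r/\varepsilon^2).\label{eq:overx}
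\end{gather}
Let $U^\star(t)$ be the index of arm $k^\star$ in round $t$. After initialization, a pull of $k$ requires $U^\star(t)<x_0$ or $U_{k,n_{k,t}}(\ell(T))\ge x_0$. Each value of $n_{k,t}$ occurs at no more than one pull of $k$. Hence $\E[\tau_k]\le C\varepsilon^{-4}(\log T)^3$ for $T\ge3$, with $C$ absolute. Gaps and variances are bounded on compact parameter sets, so the first assertion follows.

For the second assertion we may assume that $L$ exceeds a constant depending on $\theta$, since otherwise $\tau_k\le T\le C$.

\textbf{Step 1: the index of the optimal arm.} Call a round $t>4K$ \emph{bad} if $U^\star(t)<\mu^\star-t^{-1/3}$. We show that the expected number of bad rounds is at most $C$. As in \cite{kkm}, we first show that the optimal arm is pulled often.

Suppose that $t$ is large and $n_{k^\star,t}<t/2$. Then some arm $j\ne k^\star$ was pulled in a round $s\in[t/(4K),t]$ with $n_{j,s}\ge t/(4K)$. In that round, either $U^\star(s)<x_0$ or the index of $j$ was at least $x_0$. By monotonicity in the level, \eqref{eq:pi} and \eqref{eq:overx},
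\[
\P(n_{k^\star,t}<t/2)\le\pi\bigl(t/(4K)\bigr)+Ce^{-ct}.
\]
Next apply Proposition~\ref{prop:under} with $n_0=\lceil t/2\rceil$ and with $t^{-1/3}/\sigma_{k^\star}$ in place of $\varepsilon$. For large $t$,
\[
\P(t\text{ is bad},\ n_{k^\star,t}\ge t/2)\le Ct^{2/3}e^{-ct^{1/3}}.
\]
Both bounds are summable over $t$, the first because of the last factor in \eqref{eq:pi}.

\textbf{Step 2: reduction to fixed sample sizes.} Put $n_1=\lceil n^\star/2\rceil$ and $x_1=\mu^\star-1/L$. For large $L$ we have $x_1\ge x_0$ and $\mu^\star-n_1^{-1/3}\ge x_0$. Suppose that arm $k$ is pulled in a round $t\le T$ that is not bad, with $n=n_{k,t}\ge n_1$. Then $t\ge n_1$ and $U_{k,n}(\ell(t))\ge\mu^\star-t^{-1/3}$.

If $t\le L^3$, this implies $U_{k,n}(3\log L)\ge x_0$. As $n_1\ge cL$, the probabilities of these events sum over $n\ge n_1$ to at most $C$, by \eqref{eq:overx}. If $t>L^3$, it implies $U_{k,n}(L)\ge x_1$. By \eqref{eq:overx} again, the values $n>n_2:=32L/\varepsilon^2$ contribute at most $C$. Dropping the subscript $k$,
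\begin{equation}\label{eq:count}
\E[\tau_k]\le n_1+\sum_{n_1\le n\le n_2}\P\bigl(U_n(L)\ge x_1\bigr)+C .
\end{equation}

\textbf{Step 3: from the index to $\Phi$.} By \eqref{eq:bern} and \eqref{eq:overx}, the events $\{\|S_n\|>n/2\}$ and $\{U_n(0)\ge x_0\}$ have probabilities summable in $n$. Suppose that neither occurs, that $n_1\le n\le n_2$, and that $U_n(L)\ge x_1$.

The set $\{G_n\le L\}$ is a band around a segment of the regression line, so it is connected. It contains a point with first coordinate $U_n(0)<x_1$ and one with first coordinate at least $x_1$. Hence $G_n(x_1,y_u)\le L$ for some $u$. By \eqref{eq:lipx}, Lemma~\ref{lem:GLR} and $cL\le n\le CL$,
\[
\Lambda_n(\mu^\star,y_u)\le\Lambda_n(x_1,y_u)+C\le L+C+\|S_n\|^2/n .
\]
By \eqref{eq:key}, this implies
\begin{equation}\label{eq:event}
n\le\Phi(S_n,S^\off)+C\bigl(1+\|S_n\|^2/n\bigr).
\end{equation}

\textbf{Step 4: summation.} The sum in \eqref{eq:count} involves one sample size at a time. We may therefore compute the probability of \eqref{eq:event} with $(W_n,W^\off)$ from Lemma~\ref{lem:couple} in place of $(S_n,S^\off)$. Put $\Psi=\Phi(\sqrt{n^\star}\,\Xi,\sqrt N\,\Xi')$. Since $\Phi$ is Lipschitz and $\|W_n\|^2/n\le C\omega^4$, the resulting event implies
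\[
n-\Psi\le C\omega\,|\sqrt n-\sqrt{n^\star}|+C\omega^4 .
\]
Lemma~\ref{lem:Phi}(a) gives $|\Psi-n^\star|\le C\omega^2\sqrt L$. Comparing both square roots with $\sqrt{\max\{\Psi,0\}}$, we find
\[
|\sqrt n-\sqrt{n^\star}|\le\sqrt{|n-\Psi|}+|\Psi-n^\star|/\sqrt{n^\star}\le\sqrt{|n-\Psi|}+C\omega^2 .
\]
Thus $n-\Psi\le C\omega\sqrt{|n-\Psi|}+C\omega^4$, which forces $n\le\Psi+C_1\omega^4$ for a constant $C_1$. Since $C\omega^2\sqrt L\le n^\star/2+C'\omega^4$, we may enlarge $C_1$ so that also $n_1\le\Psi+C_1\omega^4$. It follows that
\[
n_1+\#\{n\ge n_1:\ n\le\Psi+C_1\omega^4\}\le\Psi+C_1\omega^4+1 .
\]
Taking expectations and using \eqref{eq:count} gives $\E[\tau_k]\le\E[\Psi]+C=n^\star+F+C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Let $L=\log T$. If $\rho_k=0$, then $\psi_k$ is constant and $F_k$ is bounded. Otherwise, Proposition~\ref{prop:psi} gives $n_k^\star\le\psi_k(\infty)L+CL^2/(L+N_k)$. By Proposition~\ref{prop:F}, $F_k\le C$ unless a critical ratio exists and $N_k\le2\alpha_k^{\rm c}L$. In that case $F_k\le C\sqrt L\le CL^2/(L+N_k)$. This proves \eqref{eq:price}.

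Under \eqref{eq:oldcond} we have $N_k/L\ge\psi_k(0)/\delta_k$, so $\gamma\le\delta_k$ in \eqref{eq:psibound}. Together with $F_k\le C\sqrt L$, this proves \eqref{eq:compare}.
\end{proof}

\begin{remark}\label{rem}
The maximizer in \eqref{eq:psi} lies in $[0,b]$, where $I\le I(0)$. Hence $n^\star(L',N)\le n^\star(L,N)-(L-L')/I(0)$ for $L'\le L$. Apply Theorem~\ref{thm:general} with $\ell(t)=\log t-\log(1+\log t)$ to an instance whose suboptimal arms are all in case (a) of Proposition~\ref{prop:F}. The regret is then smaller than the sum in \eqref{eq:lower2} by at least $c\log\log T-C$. So the error term in \eqref{eq:lower2} has the right order.
\end{remark}

\subsection{Proof of regret lower bound}

Fix $k\ne k^\star$, and write $\tau=\tau_k$ and $L=\log T$. Let $\mathcal H_n$ be generated by the first $n$ pairs of arm $k$, all pairs of the other arms, all offline data, and the policy's randomization. One can decide whether $\tau\le n$ by running the policy until it requests pair $n+1$ of arm $k$. So $\tau$ is a bounded stopping time for $(\mathcal H_n)$.

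\begin{proof}[Proof of \eqref{eq:lower1}]
We use the data processing argument of \cite{gms}. Let $\theta'$ replace the law $P$ of arm $k$ by a law $Q$ with mean reward above $\mu^\star$ and $\KL(P\|Q)<\infty$. Uniform goodness and Markov's inequality give $\P_\theta(\tau\le T/2)\to1$ and $\P_{\theta'}(\tau\le T/2)\le T^{-1+o(1)}$. By the chain rule and data processing,
\begin{equation}\label{eq:dp}
\begin{aligned}
\E_\theta[\tau]\,\KL(P\|Q)+N\,\KL(\tilde P\|\tilde Q)&\ge\P_\theta(\tau\le T/2)\log\frac1{\P_{\theta'}(\tau\le T/2)}-\log2\\
&\ge(1-o(1))L .
\end{aligned}
\end{equation}
Take $Q=Q_{x,y_u}$ with $x>\mu^\star$. By \eqref{eq:LLR}, the two divergences are $\log\|z(x,y_u)\|$ and $J(u)$. Pass to the limit along any subsequence on which $N/L\to\alpha\in[0,\infty]$. Then let $x\downarrow\mu^\star$ and optimize over $u$. This gives $\liminf\E_\theta[\tau]/L\ge\psi(\alpha)$ along the subsequence. As $\psi$ is continuous and positive on the compact set $[0,\infty]$, we conclude that $\E_\theta[\tau]\ge(1-o(1))n^\star$.
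\end{proof}

\begin{proof}[Proof of \eqref{eq:lower2}]
Let $\theta_u$ replace the law of arm $k$ by $Q_{\mu^\star+1/L,\,y_u}$. For $L\ge1$ and $I(u)\le4I(0)$, these instances lie in a fixed compact set and have $\Delta_{\min}=1/L$. Let $p$ be the exponent of Definition~\ref{def} for that set. Constants may now depend on $p$, and $L$ is taken large. Put $n_+=\lceil2n^\star\rceil\le T/2$ and $\bar\tau=\min\{\tau,n_+\}$.

\textbf{Step 1: evidence against all alternatives.} Under $\theta_u$, the event $\{\tau\le n_+\}$ entails regret at least $T/(2L)$. Its probability is therefore at most $2L^{2p+1}/T$. Changing measure on $\mathcal H_\tau$,
\[
\P_\theta\Bigl(\tau\le n_+,\ \Lambda_\tau(\mu^\star+1/L,y_u)\le L-(2p+4)\log L\Bigr)\le\frac T{L^{2p+4}}\cdot\frac{2L^{2p+1}}T=\frac2{L^3}.
\]
Let $\mathcal E$ be the event that this happens for no $u$ in the set $\mathcal U$ of Lemma~\ref{lem:Phi}(b), and that
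\[
a^\star:=\max\Bigl\{\max_{n\le n_+}\frac{\|S_n\|}{\sqrt L},\ \frac{\|S^\off\|}{\sqrt N}\Bigr\}\le C_2\log L ,
\]
where $0/0=0$. For a large enough constant $C_2$, \eqref{eq:bern} and a union bound give $\P_\theta(\mathcal E^c)\le C/L^2$.

\textbf{Step 2: a pathwise bound.} Put $X_n=\Phi(S_n,S^\off)$. On $\mathcal E$, Lemma~\ref{lem:Phi}(a) gives $|X_n-n^\star|\le C\sqrt L\log L$ for all $n\le n_+$. We claim that
\begin{equation}\label{eq:path}
\bar\tau\ge X_{\bar\tau}-C\log L\qquad\text{on }\mathcal E .
\end{equation}
If $\tau>n_+$, this holds because $\bar\tau\ge2n^\star\ge X_{\bar\tau}$. If $\tau\le n_+$, then Step~1 and \eqref{eq:lipx} give $\Lambda_\tau(\mu^\star,y_u)\ge L-C\log L$ for all $u\in\mathcal U$. By \eqref{eq:key}, $\tau\ge\phi_u(S_\tau,S^\off)-C\log L$ for these $u$. Lemma~\ref{lem:Phi}(b) now gives \eqref{eq:path}.

In particular, for a suitable constant $C_3$ we have, on $\mathcal E$,
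\[
\bar\tau\ge n_-:=\lfloor n^\star-C_3\sqrt L\log L\rfloor .
\]

\textbf{Step 3: optional stopping.} Doob's inequality gives $\E[(a^\star)^4]\le C$. Lemma~\ref{lem:Phi}(a) then gives $\E[\max_{n\le n_+}X_n^2]\le CL^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:offE}
\E\Bigl[\mathbf 1_{\mathcal E^c}\max_{n\le n_+}|X_n|\Bigr]\le C .
\end{equation}
The process $S_n$ is a martingale, $S^\off$ is $\mathcal H_0$-measurable, and $\Phi$ is convex. So $X_n$ is a submartingale, and
\[
\E[\tau]\overset{(1)}\ge\E[X_{\bar\tau}]-C\log L\overset{(2)}\ge\E[X_{\min\{\bar\tau,n_-\}}]-C\log L\overset{(3)}\ge\E[X_{n_-}]-C\log L .
\]
Here (1) follows from \eqref{eq:path} and \eqref{eq:offE}, and (2) is optional stopping. For (3), use $\bar\tau\ge n_-$ on $\mathcal E$ together with \eqref{eq:offE}.

Finally, Lemma~\ref{lem:couple} and the Lipschitz property of $\Phi$ give
\[
\E[X_{n_-}]\ge n^\star+F-C-C\,|\sqrt{n^\star}-\sqrt{n_-}|\ge n^\star+F-C\log L .
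\]
Multiplying by $\Delta_k$ and summing over $k\ne k^\star$ proves \eqref{eq:lower2}.
\end{proof}

\subsection{Proof for non-Gaussian rewards}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Fix $k\ne k^\star$, and write $P=P_k$, $\alpha=\alpha_k$, $\psi=\psi_k^{\rm bd}(\alpha)$ and $L=\log T$. For a law $Q$, let $Q^\lambda$ be obtained by independently replacing the reward by $1$ with probability $\lambda\in(0,1)$. This preserves the surrogate marginal, and
\begin{equation}\label{eq:mix}
\KL(P\|Q^\lambda)\le\KL(P\|Q)-\log(1-\lambda).
\end{equation}
As $\mu^\star<1$, the law $P^\lambda$ is feasible in the definition of $\psi$ for $\lambda$ near $1$. Hence $\psi>0$. Pinsker's inequality gives $\KL(P\|Q)\ge2\Delta_k^2$ for every feasible $Q$, so $\psi<\infty$.

\textbf{Step 1: lower bound.} Let $Q$ be feasible with a positive ratio. The mean reward of $Q^\lambda$ exceeds $\mu^\star$, and it is below $1$ because $P\ll Q^\lambda$. The derivation of \eqref{eq:dp} did not use Gaussianity, so it applies to $Q^\lambda$. Use \eqref{eq:mix}, let $T\to\infty$ and then $\lambda\downarrow0$, and optimize over $Q$. This gives $\liminf\E[\tau_k]/L\ge\psi$.

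\textbf{Step 2: coverage.} We use the method of types \cite[Theorems 11.1.1 and 11.1.4]{cover}. For $j$ independent draws from a law $Q$ on $m$ points, the empirical distribution takes at most $(j+1)^m$ values, and each value $\hat P$ has probability at most $e^{-j\KL(\hat P\|Q)}$.

Apply this to the two independent rounded samples of arm $k^\star$. Their pair of empirical distributions takes at most $(n+1)^{D_n^2}(n^2+1)^{D_n}\le(n+1)^{3D_n^2}$ values. The true law of a rounded pair has mean reward at least $\mu^\star$, so $V_{k^\star,n}(t)<\mu^\star$ requires this law to violate the constraint. Therefore
\[
\P\bigl(V_{k^\star,n}(t)<\mu^\star\bigr)\le(n+1)^{3D_n^2}e^{-\ell_n(t)}\le\frac1{(n+1)^2\,t\,(1+\log t)^2}.
\]
This is summable over $n$ and $t$. Since the index is nondecreasing in $t$,
\begin{equation}\label{eq:bdcount}
\E[\tau_k]\le C+\sum_{n\ge1}\P\bigl(V_{k,n}(T)\ge\mu^\star\bigr).
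\end{equation}

\textbf{Step 3: large sample sizes.} Let $\bar R_n$ be the average of the first $n$ rewards of arm $k$. Pinsker's inequality gives
\[
V_{k,n}(T)\le\bar R_n+1/D_n+\sqrt{\ell_n(T)/(2n)} .
\]
For large $T$ and all $n\ge8L/\Delta_k^2$, the right side is at most $\bar R_n+\Delta_k/2$. By Hoeffding's inequality, these $n$ contribute $O(1)$ to \eqref{eq:bdcount}.

\textbf{Step 4: intermediate sample sizes.} Fix $\eta>0$. We show that $\P(V_{k,n}(T)\ge\mu^\star)\to0$ uniformly over $(\psi+\eta)L\le n\le8L/\Delta_k^2$. It suffices to treat an arbitrary deterministic sequence $n=n(T)$ in this range. Along it, $\ell_n(T)/L\to1$ and $N_{k,n}/L\to\alpha$.

Realize all samples as initial segments of two infinite i.i.d.\ sequences. The rounding error tends to zero. So, almost surely, $\hat P_{k,n}\to P$ weakly, and also $\hat P^\off_{k,n}\to\tilde P$ weakly if $\alpha>0$. Fix such an outcome, and suppose that $V_{k,n}(T)\ge\mu^\star$ for infinitely many $T$. Since $\mu^\star>0$, the corresponding programs are feasible. By compactness of $[0,1]^2$, a subsequence of their maximizers converges weakly to some $Q$ with $\E_Q[R]\ge\mu^\star$. Relative entropy is jointly lower semicontinuous under weak convergence, so
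\[
(\psi+\eta)\,\KL(P\|Q)+\alpha\,\KL(\tilde P\|\tilde Q)\le1 .
\]
For $\alpha=0$ we have simply dropped the offline term. For $\alpha=\infty$ the constraint forces $\tilde Q=\tilde P$, and the second term is $0$. Thus $Q$ is feasible in the definition of $\psi$, with ratio at least $\psi+\eta$. This is a contradiction. The indicator of $\{V_{k,n}(T)\ge\mu^\star\}$ therefore tends to $0$ almost surely, and hence in expectation.

The intermediate range has $O(L)$ terms, so \eqref{eq:bdcount} gives $\E[\tau_k]\le(\psi+\eta)L+o(L)$. Let $\eta\downarrow0$. In particular, the algorithm is uniformly good, so Step~1 applies to it and the stated limit follows.
\end{proof}

\end{document}
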